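\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\ze}{\zeta}
\newcommand{\ga}{\gamma}
\newcommand{\La}{\Lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{\bf Optimal Multistage Estimation of Bounded-Variable Means\\ by Nested Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the mean $\mu>0$ of a variable in $[0,1]$ in the model behind nested sampling and multilevel splitting. The variable is a known monotone function of a continuous score, and each sample can be drawn exactly, conditionally on exceeding any score level already reached. For $\vep,\de\le\frac14$ and $\rho>0$, we construct a multistage scheme whose relative error is at most $\vep$ with probability at least $1-\de$, for every distribution of the score. Its expected sample size is at most $(1+\rho)z^2v/\vep^2+C_{\de,\rho}(1/\vep+\ln^2(1/\mu))$, where $z$ is the two-sided normal quantile and $v$ is an explicit functional of the distribution. We show that the constant $z^2v$ is optimal in a local average sense as $\vep\to0$. For fixed $\de$ and all $\vep$, the scheme is within a factor $O(\ln\ln\ln(1/\mu))$ of the best guaranteed scheme for each individual distribution. For variables with an arbitrary continuous law, this factor is unavoidable. Among variables with mean $\mu\le\frac12$, the largest value of $v$ is $(1+\ln\frac1{2\mu})^2$, which is attained by a Bernoulli variable.
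\end{abstract}

\section{Introduction}

Many quantities computed by simulation are very small means of bounded variables. The failure probability of a reliable system is one example. The marginal likelihood of a Bayesian model, divided by an upper bound on the likelihood, is another. For such a mean $\mu=\E[Z]$, with $Z\in[0,1]$, one wants an estimator satisfying
\begin{equation}\label{goal}
\Pr\{|\wh\mu-\mu|\le\vep\mu\}\ge1-\de
\end{equation}
whatever the distribution of $Z$ may be, and with no prior lower bound on $\mu$.

With i.i.d.\ samples, this problem has a long history. N\'adas \cite{Nadas} gave a sequential rule which meets (\ref{goal}) in the limit $\vep\to0$. Chen \cite{Chen} gave multistage schemes which meet it at each $\vep$ for a binomial parameter, and transferred them to bounded variables by comparing $Z$ with a uniform variable. Dagum, Karp, Luby and Ross \cite{DKLR} showed that the optimal expected sample size has the order $(\frac{\sigma^2}{\vep^2\mu^2}+\frac1{\vep\mu})\ln\frac1\de$, where $\sigma^2=\Var(Z)$. Thus every such scheme needs on the order of $1/\mu$ samples at least, which is prohibitive when $\mu$ is very small.

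The usual remedy is to draw samples conditionally on exceeding higher and higher levels. This is Skilling's \emph{nested sampling} \cite{Skilling}, and it is also the principle of multilevel splitting. Its basic theory assumes exact conditional draws. For a probability $p$, Guyader, Hengartner and Matzner-L{\o}ber \cite{GHM} found the exact law of the last-particle estimator, and Huber and Schott \cite{HS} achieved (\ref{goal}) with $O((1+\ln\frac1p)^2\vep^{-2}\ln\frac1\de)$ draws. For general means, Chopin and Robert \cite{CR} proved a central limit theorem under smoothness assumptions. Walter \cite{Walter} obtained an unbiased estimator, its variance and a randomized truncation. Higson et al.\ \cite{Higson} let the number of live points vary with the level, using an approximate allocation rule. To our knowledge, it has not been determined how many draws are needed for (\ref{goal}), at which levels they should be made, or how much it costs to certify that the unexplored tail is negligible.

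In this paper, we answer these questions for exact conditional draws and $\vep,\de\le\frac14$. We construct a multistage scheme which meets (\ref{goal}) for every distribution in the model. The leading term of its expected sample size is $z^2v/\vep^2$, where $v$ is computed from the least concave majorant of a curve of conditional variances. No guaranteed scheme has a smaller constant on average over small neighborhoods of a distribution. We also prove a nonasymptotic lower bound for every individual distribution. For fixed $\de$, our scheme matches it up to a factor of order $\ln\ln\ln\frac1\mu$. In contrast to the i.i.d.\ case, no single scheme can remove this factor when $Z$ may have any continuous law. Our lower-order constants are large, and we have not tried to tune them.

Several ingredients are classical. The final estimator is a product-limit estimator \cite{KM}, which for a constant number of live points is the estimator of \cite{Walter}. The variance identity behind the definition of $v$ is known from the theory of mean residual life \cite{HW}. The lower bounds build on the Bayes argument of Stein and Wald \cite{SW}, the change of measure inequality in \cite{KCG}, and the iterated logarithm phenomenon found by Farrell \cite{Farrell}.

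Section 2 describes the model and treats a binomial parameter. Section 3 gives the scheme and the lower bounds for general bounded variables. Section 4 shows that the binomial case has the largest constant, and Section 5 concludes. The proofs for Sections 2 and 3 are in the Appendices.

We use the following notation. The standard normal distribution function is $\Phi$, and $z=\Phi^{-1}(1-\frac\de2)$. We write $x_+=\max\{x,0\}$. We assume throughout that $0<\vep\le\frac14$ and $0<\de\le\frac14$. The letters $C$ and $c_0$ denote positive constants whose values may change from line to line.

\section{Estimation of Binomial Parameters}

\subsection{Sampling Model}

Let $X$, the \emph{score}, be a real random variable with an unknown continuous distribution function $F$. Put $S=1-F$ and $\La=-\ln S$. Let $L$ be a known nondecreasing right-continuous function with $L(-\infty)=0$ and $L(\infty)=1$. We wish to estimate
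\[
\mu=\mu(F)=\E[Z],\qquad Z=L(X),
\]
which is assumed to be positive. If $L$ is the indicator of $[0,\infty)$, then $\mu$ is a binomial parameter. If $L$ is continuous and strictly increasing, then $Z$ has an arbitrary continuous law on $(0,1)$. In general, atoms of $Z$ come from flat pieces of $L$, on which the score breaks ties.

A \emph{draw at level $u$} is a fresh sample from the law of $X$ given $X>u$. A sampling scheme makes draws $X_1,X_2,\ldots$ at levels $u_1,u_2,\ldots$, stops after $N$ draws, and returns $\wh\mu$. All of its decisions may depend on earlier draws and on auxiliary randomness. The only restriction is that $u_i=-\infty$ or $u_i\le\max_{j<i}X_j$. This ensures that the conditioning events have positive probability.

We call a scheme an \emph{$(\vep,\de)$ scheme} if it stops almost surely and satisfies (\ref{goal}) for every continuous $F$ with $\mu(F)>0$.

\subsection{Control of Relative Error}

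For a binomial parameter $p$, the cost of estimation is governed by the function
\[
v_{\rm B}(p)=\begin{cases}\left(1+\ln\frac1{2p}\right)^2&\text{for }0<p\le\frac12,\\[3pt] \frac{1-p}{p}&\text{for }\frac12\le p\le1.\end{cases}
\]

\begin{theorem}\label{T1}
Let $L$ be the indicator of $[0,\infty)$, and consider distributions $F$ with $p=\Pr\{X\ge0\}\in(0,1)$.

(i) For every $\rho>0$, there is an $(\vep,\de)$ scheme such that, for all $F$,
\[
\E[N]\le(1+\rho)\frac{z^2v_{\rm B}(p)}{\vep^2}+C\left(\frac1\vep+\ln^2\frac1p\right),
\]
where $C$ depends only on $\de$ and $\rho$. The constant $z^2v_{\rm B}(p)$ cannot be lowered, in the local average sense of Theorem \ref{T3}.

(ii) Every $(\vep,\de)$ scheme satisfies $\E[N]\ge c_0\big(\frac{v_{\rm B}(p)}{\vep^2}+\frac1\vep\big)\ln\frac1\de$ for all $F$, where $c_0$ is absolute. One $(\vep,\de)$ scheme attains this bound for all $F$, up to an absolute constant factor.
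\end{theorem}

For comparison, put $a=\ln\frac1p$. The last-particle method \cite{GHM} with $n$ particles makes $n(1+a)$ draws on average, and its relative variance is asymptotic to $a/n$. The product $a(a+1)$ exceeds $v_{\rm B}(p)=(a+1-\ln2)^2$ for all $p\le\frac12$, although the ratio tends to $1$ as $p\to0$. The optimal constant is obtained by ceasing to replace particles once about half of them lie in the target set.

\section{Estimation of Bounded-variable Means}

\subsection{Parameters of the Problem}

We now allow a general $L$. Since $S(X)$ is uniform, there is a nonincreasing function $q:(0,1)\to[0,1]$ with $Z=q(S(X))$ almost surely. Define $\Gamma(0)=0$ and
\[
\Gamma(s)=\int_0^sq^2-\frac1s\left(\int_0^sq\right)^2,\qquad0<s\le1.
\]
In other words, $\Gamma(S(u))=S(u)\Var(Z\mid X>u)$. Let $\overline\Gamma$ be the least concave majorant of $\Gamma$ on $[0,1]$. Our main parameter is
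\begin{equation}\label{defv}
v=v(F)=\frac1{\mu^2}\left(\int_0^1\sqrt{\overline\Gamma{}'(s)}\,ds\right)^2 .
\end{equation}

For $0<y\le1$, put
\[
b_y=\inf\{x:L(x)\ge y\},\qquad G(y)=\Pr\{Z\ge y\}=S(b_y),\qquad\mu_y=\E[\min\{Z,y\}]=\int_0^yG .
\]
Note that $L(x)<y$ if and only if $x<b_y$. We call $\tau(y)=-\ln G(y)$ the \emph{depth} of $y$. For $k=0,1,\ldots$, define $y_k$ by $\E[(Z-y_k)_+]=\vep e^{-2^k}\mu$, and let $t_k=\tau(y_k)$. Since $\E[(Z-y)_+]\le G(y)$,
\begin{equation}\label{tk}
t_k\le2^k+\ln\frac1{\vep\mu}.
\end{equation}
Hence the set $\cK=\{k\ge0:t_k\ge2^{k+4}\}$ is finite. The remaining parameters are
\[
D=3+\ln\frac1\mu,\qquad\Theta=\sum_{k\in\cK}4^{-k}t_k^2 .
\]
The quantity $D$ measures the cost of reaching the relevant levels. The quantity $\Theta$ measures the cost of certifying that a tail which looks negligible really is negligible.

\subsection{Sampling Scheme}

The scheme is built from two routines. Each takes a \emph{cap} $c>0$ with $b_c<\infty$ and $\tau(c)<\infty$, and uses fresh draws.

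\paragraph{Sweep.} A \emph{profile} is a right-continuous step function $n(x)$ on $(-\infty,b_c)$ with positive integer values and finitely many steps. A sweep with this profile raises a level $x$ from $-\infty$ to $b_c$. It keeps a pool of samples above $x$, listed in the order in which they were drawn. Whenever the pool has fewer than $n(x)$ members, it is filled to size $n(x)$ by draws at level $x$. Surplus members are kept. When $x$ reaches a member, that member leaves the pool, and its value is \emph{recorded} if it was among the first $n(x-)$ members of the list. Every level used is $-\infty$ or at most the value of a sample already drawn, as the model requires.

\paragraph{Survey.} A survey has parameters $\ga>0$ and $a\ge1$. First perform a sweep with the constant profile $n_0=\lceil8a\rceil$. If it records $N_0$ points, put $\wh t=1+2N_0/n_0$. Then perform a sweep with the constant profile $n_1=\lceil2a/\ga+4a\wh t/\ga^2\rceil$. For $x\le b_c$, let $\wh\La(x)$ be the number of points in $(-\infty,x]$ recorded by the second sweep, divided by $n_1$. The survey returns $\wh\La$, together with $\wh S=e^{-\wh\La}$ and $\wh G(y)=\wh S(b_y-)$ for $0<y\le c$.

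\bigskip

Fix a tuning parameter $0<\ze\le(\de/4)^3$ and an integer $k_0\ge0$. Put $\eta=\ze\vep$ and $\xi=\ze^{1/3}$, and define $z_*$ by
\begin{equation}\label{zstar}
2\Phi(-(1-2\xi)z_*)=\de-2\xi .
\end{equation}
Then $z_*>z>1.15$, and $z_*\to z$ as $\ze\to0$. The scheme has four steps.

\begin{description}
\item[Step 1 (initial cap).] Draw $x_1$ at level $-\infty$, and then draw each $x_{i+1}$ at level $x_i$. Stop at the first index $I$ such that
$2^{-I}\le\ze^4\vep\max_{j\le I}4^{-j}L(x_j)$.
Set $c=L(x_I)$, and let $K$ be the least integer with $4^K\ge I$.

\item[Step 2 (lowering the cap).] For $k=K,K-1,\ldots,0$, perform a survey with the current cap $c$ and the parameters $\ga=2^k$ and $a=\ln(64(1+|k-k_0|)^2/\ze)$. Then replace $c$ by the number $c'\in(0,c)$ for which
\[
\int_{c'}^c\wh G=\eta e^{-3\ga}\int_0^c\wh G .
\]

\item[Step 3 (design).] Let $c$ be the final cap and $b=b_c$. Perform a survey with $\ga=\ze$ and $a=\ln(16/\ze)$. Also make a Poisson number of draws at level $-\infty$, with mean $M=16/(\ze^3\eta)$. Let $\wt F(x)$ be the number of these draws in $(-\infty,x]$, divided by $M$. For $-\infty\le x<b$, define
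\[
\wh B(x)=\frac{\int_{L(x)}^c\wh G}{\int_0^c\wh G},\qquad\wh O(x)=\frac{\wt F(x)+\eta}{\wh S(x)},\qquad\wh F(x)=1-\wh S(x).
\]
Put $\wh F(x)=1$ for $x\ge b$. Regard $\wh O$ as the distribution function of a measure on $[-\infty,b)$ with an atom of mass $\eta$ at $-\infty$. Among positive nondecreasing functions $m$, choose one to
\begin{equation}\label{design}
\text{minimize }\int m\,d\wh F\quad\text{subject to}\quad\int\frac{\wh B^2}{m}\,d\wh O\le\frac{\vep^2}{z_*^2}.
\end{equation}

\item[Step 4 (estimation).] Perform a sweep with cap $c$ and profile
\begin{equation}\label{profile}
n(x)=\big\lceil m(x)\wh S(x)\big\rceil+\big\lceil\wh B(x)/\eta\big\rceil+\big\lceil(1+\wh\La(b))/\ze\big\rceil .
\end{equation}
With $\Pi$ denoting the set of recorded points, return
\begin{equation}\label{est}
\wh\mu=\int_0^c\ \prod_{x\in\Pi,\ L(x)<y}\left(1-\frac1{n(x)}\right)dy .
\end{equation}
\end{description}

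Both measures in (\ref{design}) have finite support, so it is a finite convex program. The minimum is attained, because the atom of $\wh O$ at $-\infty$ bounds feasible functions below and the atom of $\wh F$ at $b$ bounds near-optimal ones above. We take $m$ to be a right-continuous step function which jumps only at atoms of the two measures. In particular, $m$ is constant on $[b,\infty)$.

\subsection{Control of Relative Error}

\begin{theorem}\label{T2}
For every $0<\ze\le(\de/4)^3$ and every $k_0\ge0$, the above scheme is an $(\vep,\de)$ scheme. If $k_0=0$, then for every $F$,
\[
\E[N]\le(1+14\ze)\frac{z_*^2v}{\vep^2}+C\left(\frac1\vep+\min\big\{D^2,\ (D+\Theta)\ln\ln D\big\}\right),
\]
where $C$ depends only on $\de$ and $\ze$.
\end{theorem}

For small $\de$, one can also run the scheme with $\de=\frac14$ and $\ze=16^{-3}$ an odd number of times, at least $8\ln\frac1\de$, and take the median. By Hoeffding's inequality, this is an $(\vep,\de)$ scheme. It satisfies
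\begin{equation}\label{median}
\E[N]\le C\left(\frac v{\vep^2}+\frac1\vep+D^2\right)\ln\frac1\de
\end{equation}
with an absolute constant $C$.

\subsection{Lower Bounds on the Sample Size}

The first lower bound identifies the leading constant. A scheme can be biased in favor of one particular distribution, so the bound is stated for averages over shrinking neighborhoods.

\begin{theorem}\label{T3}
Fix $\de$ and a distribution $F$ under which $Z$ is not constant. There are continuous distributions $F_\theta$, converging to $F$ in total variation as $\theta\to0$, with the following property. Let an $(\vep,\de)$ scheme be given for each $\vep$, and let $\theta_\vep\to0$ with $\theta_\vep/\vep\to\infty$. Then
\[
\liminf_{\vep\to0}\ \frac{\vep^2}{2\theta_\vep}\int_{-\theta_\vep}^{\theta_\vep}\E[N\mid F_\theta]\,d\theta\ \ge\ z^2v(F).
\]
For the schemes of Theorem \ref{T2} with $k_0=0$ and $\ze\to0$ sufficiently slowly, at a rate not depending on $F$, the limit exists and equals $z^2v(F)$.
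\end{theorem}

The second lower bound involves neither averaging nor a limit.

\begin{theorem}\label{T4}
There is an absolute constant $c_0>0$ such that, for every $(\vep,\de)$ scheme and every $F$,
\[
\E[N]\ge c_0\left[\left(\frac v{\vep^2}+\frac1\vep+\Theta\right)\ln\frac1\de+D\right].
\]
\end{theorem}

In particular, (\ref{median}) is optimal up to an absolute constant factor whenever $D^2\le v/\vep^2+1/\vep$.

\subsection{Optimality for Individual Distributions}

Let $N^*(F)$ be the infimum of $\E[N\mid F]$ over all $(\vep,\de)$ schemes. The competing schemes may be tailored to $F$, but they must remain valid for all distributions.

\begin{theorem}\label{T5}
(i) The scheme of Theorem \ref{T2} with $k_0=0$ satisfies $\E[N\mid F]\le C\,N^*(F)\ln\ln D$ for all $\vep$ and $F$, where $C$ depends only on $\de$ and $\ze$.

(ii) Suppose that $L$ is continuous and strictly increasing. For every $(\vep,\de)$ scheme, there are distributions $F$ with arbitrarily small $\mu$ such that $\E[N\mid F]\ge c_0\,N^*(F)\ln\ln D$, where $c_0>0$ depends only on $\vep$ and $\de$.
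\end{theorem}

\section{A Comparison of Binomial and Bounded Variables}

Under i.i.d.\ sampling, the link in \cite{Chen} shows that a bounded mean is no harder to estimate than a binomial parameter. The next theorem gives a counterpart for nested sampling. It also relates $v$ to
\[
H=\frac1\mu\int_0^1G(y)\ln\frac1{G(y)}\,dy,
\]
which is the cumulative residual entropy \cite{Rao} of $Z/\mu$.

\begin{theorem}\label{T6}
For every $F$,
\[
H^2\le v\le\min\big\{H(H+1),\ \sigma^2/\mu^2,\ v_{\rm B}(\mu)\big\}.
\]
If $Z$ is a Bernoulli variable, then $v=v_{\rm B}(\mu)$. Moreover, $v<\sigma^2/\mu^2$ if and only if $\Var(Z\mid X>u)>\sigma^2$ for some $u$.
\end{theorem}

\begin{proof}
The assertions are trivial for constant $Z$. Otherwise we use the functions $r,w$ of Appendix A and Lemma \ref{major}. By (\ref{fubini}), $\mu H=\int_0^1r$. The Cauchy--Schwarz inequality gives $(\mu H)^2\le\int w\int r^2/w=\mu^2v$. The function $m(s)=s^{-1}\int_0^sq=q(s)+r(s)$ satisfies $\int m=\mu(1+H)$ and $r^2/m\le r$. Hence $v\le H(H+1)$ by Lemma \ref{major}(iii).

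Next, $\mu^2v=(\int w)^2\le\int w^2=\Gamma(1)=\sigma^2$. Equality holds exactly when $w$ is constant, that is, when $\Gamma(s)\le s\sigma^2$ for all $s$. This proves the last assertion. It also gives $v\le v_{\rm B}(\mu)$ for $\mu\ge\frac12$, since $\sigma^2\le\mu(1-\mu)$.

For $\mu<\frac12$, take $m(s)=\min\{\frac12,\frac\mu s\}$. Since $\Gamma(2\mu)\le\frac\mu2$ and $r(s)\le\frac\mu s$,
\[
\int_0^1\frac{r^2}m\le2\Gamma(2\mu)+\int_{2\mu}^1\frac\mu s\,ds\le\mu\left(1+\ln\frac1{2\mu}\right)=\int_0^1m .
\]
Thus $v\le v_{\rm B}(\mu)$ again.

For a Bernoulli variable, $\Gamma(s)=\mu(1-\mu/s)_+$. If $\mu\ge\frac12$, its least concave majorant is linear. If $\mu<\frac12$, the majorant is $s/4$ on $[0,2\mu]$ and $\Gamma$ on $[2\mu,1]$. In both cases (\ref{defv}) gives $v=v_{\rm B}(\mu)$.
\end{proof}

The last assertion of Theorem \ref{T6} says exactly when conditional draws improve on the constant $\sigma^2/\mu^2$ of ordinary Monte Carlo estimation.

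\section{Conclusion}

For exact conditional draws, we have found the optimal leading constant for estimating a bounded mean with guaranteed relative precision, and a multistage scheme which attains it. At fixed confidence, the same scheme is optimal for every individual distribution up to a triple logarithm, which cannot be avoided in general. We have not determined the exact joint dependence on $D$ and $\de$ when $\de$ is very small, and we have not treated dependent draws produced by Markov chains.

\appendix

\section{Preliminary Results}

Put $r(s)=s^{-1}\int_0^sq-q(s)$ and $w=(\overline\Gamma{}')^{1/2}$. We take $w$ nonincreasing and extend it to $[0,1]$ by its limits. Differentiation gives $\Gamma'=r^2$ almost everywhere. Moreover, $0\le r(s)\le\min\{1,\mu/s\}$, and $sr(s)=\int_0^s(q-q(s))$ is nondecreasing.

Define
\[
A(x)=\E[(Z-L(x))_+]=\int_0^1G(y)\,1\{x<b_y\}\,dy .
\]
For $F$-almost every $x$, we have $A(x)=S(x)\,r(S(x))$. Since $d\La=dF/S$, Fubini's theorem gives, for measurable $g\ge0$,
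\begin{equation}\label{fubini}
\int_0^1G(y)\int_{-\infty}^{b_y}g(S)\,d\La\,dy=\int A\,g(S)\,d\La=\int_0^1rg .
\end{equation}

We shall often use the following \emph{half-line comparison}. Suppose that one measure is at most $\kappa$ times another on all left half-lines. Then the same inequality holds for the integrals of any nonnegative nonincreasing function, as one sees by integrating over its level sets. The same is true for right half-lines and nondecreasing functions.

\begin{lemma}\label{major}
Suppose that $Z$ is not constant. Then $w$ is bounded away from $0$ and $\infty$, and the bounded function $h=r/w$ has the following properties.

(i) $\int_0^1rh=\int_0^1w=\mu\sqrt v$, and $\int_0^sh^2\le s$ for all $s$. In particular, $\E[h(S(X))^2\mid X>u]\le1$ for all $u$ with $S(u)>0$.

(ii) $h\le2$ on $(0,\frac12]$.

(iii) $\mu^2v\le\int_0^1m\int_0^1r^2/m$ for every positive nonincreasing $m$.
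\end{lemma}

\begin{proof}
We have $w\le1$ because $r\le1$. Since $sr(s)$ is nondecreasing and $\int r^2=\sigma^2>0$, the function $r$ is bounded below by a positive number near $1$. Hence $w(1)^2=\inf_{s<1}\frac{\Gamma(1)-\Gamma(s)}{1-s}>0$.

The set $\{\overline\Gamma>\Gamma\}$ is a union of disjoint open intervals $(\alpha,\beta)$. On each of them, $w$ is constant and $\int_\alpha^sr^2\le\int_\alpha^sw^2$, with equality at $s=\beta$. Outside this set, $r=w$ almost everywhere. Summing over these pieces proves (i).

The function $sh(s)$ is nondecreasing. So for $s\le\frac12$,
\[
2s\ge\int_s^{2s}h^2\ge s^2h(s)^2\int_s^{2s}\frac{dx}{x^2}=\frac{s\,h(s)^2}2,
\]
which proves (ii).

Finally, $(\int rh)^2\le\int mh^2\int r^2/m$. By (i) and the half-line comparison, $\int mh^2\le\int m$. This proves (iii).
\end{proof}

In the next three lemmas, $c$ is a fixed cap, $b=b_c$ and $t=\tau(c)=\La(b)$.

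\begin{lemma}\label{sweep}
The points recorded by a sweep form a Poisson process on $(-\infty,b)$ with intensity $n\,d\La$. For a constant profile $n$, the expected number of draws is $n(1+t)$. If $n\le\overline mS$ on $(-\infty,b)$ for a nondecreasing function $\overline m$, then for $0<\ze\le\frac12$ the expected number of draws is at most
\[
(1+\ze)\int\overline m\,dF+\frac{1+t}\ze .
\]
\end{lemma}

\begin{proof}
Use the filtration which, at level $x$, reveals all entries to and exits from the pool up to $x$, but not the values of the current members. Given this information, the members are independent with the law of $X$ given $X>x$. So each of them leaves with hazard $d\La$. The number of recorded points therefore has the continuous deterministic compensator $\int n\,d\La$. By Watanabe's theorem \cite{Bremaud}, a simple point process with such a compensator is a Poisson process with that intensity. For a constant profile, the number of draws is $n$ plus the number of recorded points.

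For the last assertion, let $Y(x)\le\max n$ be the size of the pool at level $x$. Fix $x_0\le b$. For $x\le x_0$, put
\[
\pi(x)=\frac{S(x_0)}{S(x)},\qquad W(x)=Y(x)\pi(x),\qquad\beta=\overline m(x_0)S(x_0).
\]
Between events, $dW=W\,d\La$. Exits occur at rate $Y\,d\La$, and each lowers $W$ by $\pi$. Thus $W$ has zero drift apart from the fillings, and $\E[W(x)]$ is nondecreasing.

A filling at $x$ raises $W$ to $n(x)\pi(x)\le\beta$. So it does not change $f(W)$, where $f(y)=(y-\beta)_+^2$. Since $f(y-\pi)\le f(y)-\pi f'(y)+\pi^2$, the drift of $f(W)$ is at most $Y\pi^2\,d\La=W\pi\,d\La$. Also $\int_{-\infty}^{x_0}\pi\,d\La\le1$. Writing $y=\E[Y(x_0)]=\E[W(x_0)]$, we obtain from Jensen's inequality
\[
(y-\beta)_+^2\le\E[f(W(x_0))]\le\int_{-\infty}^{x_0}\E[W]\,\pi\,d\La\le y .
\]
Consequently $y\le\beta+\sqrt\beta+1\le(1+\ze)\beta+1/\ze$.

Every draw either leaves the pool before $b$ or is in the final pool. So the expected number of draws is $\int_{-\infty}^b\E[Y]\,d\La+\E[Y(b)]$. The stated bound follows from $S\,d\La=dF$ and $\overline m(b)S(b)\le\int_b^\infty\overline m\,dF$.
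\end{proof}

For $-\infty\le x<b$, define $B(x)=\mu_c^{-1}\int_{L(x)}^cG$. With the convention $\mu_0=0$,
\begin{equation}\label{BA}
B(x)=1-\frac{\mu_{L(x)}}{\mu_c}\le1-\frac{\mu_{L(x)}}\mu=\frac{A(x)}\mu .
\end{equation}

\begin{lemma}\label{estimator}
Suppose that a fixed profile satisfies
\[
\int_{-\infty}^b\frac{B^2}n\,d\La\le s^2,\qquad\frac Bn\le\beta,\qquad\int_{-\infty}^b\frac{d\La}n\le\ze\le1 .
\]
Then the estimator (\ref{est}) can be written as $\wh\mu=\mu_c(1+T+R)$, where $\E[R^2]\le\ze s^2$ and
\[
\Pr\{|T|>x\}\le2\Phi(-x/s)+(2\beta/x)^{2/3}\qquad\text{for all }x>0.
\]
\end{lemma}

\begin{proof}
For $0<y\le c$, put
\[
P_y=\frac1{G(y)}\prod_{x\in\Pi,\ x<b_y}\Big(1-\frac1{n(x)}\Big),\qquad Q_y=\sum_{x\in\Pi,\ x<b_y}\frac1{n(x)}-\tau(y),\qquad\omega(y)=\int_{-\infty}^{b_y}\frac{d\La}n .
\]
For a Poisson process with finite intensity $\nu$ and bounded functions $f,g$, we have $\E[\prod f]=\exp\int(f-1)\,d\nu$ and $\E[\prod f\sum g]=\E[\prod f]\int fg\,d\nu$. With $\omega=\omega(\min\{y,y'\})$, these formulas and the variance formula for Poisson sums give
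\[
\E[P_y]=1,\quad\E[Q_y]=0,\quad\E[P_yP_{y'}]=e^\omega,\quad\E[P_yQ_{y'}]=-\omega,\quad\E[Q_yQ_{y'}]=\omega .
\]
Hence the centered variables $P_y-1+Q_y$ have covariance $e^\omega-1-\omega\le\omega^2\le\ze\omega$. Set
\[
T=-\frac1{\mu_c}\int_0^cG(y)Q_y\,dy,\qquad R=\frac1{\mu_c}\int_0^cG(y)(P_y-1+Q_y)\,dy .
\]
Then $\wh\mu=\mu_c(1+T+R)$ and $\E[R^2]\le\ze\,\E[T^2]$.

By Fubini's theorem, $-T$ is the centered version of $\sum_{x\in\Pi}B(x)/n(x)$. Its variance is $s_0^2=\int B^2n^{-1}d\La\le s^2$, and we may assume $s_0>0$. Split $\Pi$ into $j$ independent identically distributed Poisson processes and apply the Berry--Esseen theorem, with constant $1$. As $j\to\infty$, the sum of the third absolute central moments tends to $\int(B/n)^3n\,d\La\le\beta s_0^2$. Therefore
\[
\Pr\{|T|>x\}\le2\Phi(-x/s)+2\beta/s_0 .
\]
By Chebyshev's inequality, the same probability is at most $s_0^2/x^2$. Finally, $\min\{2\beta/s_0,\ s_0^2/x^2\}\le(2\beta/x)^{2/3}$.
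\end{proof}

\begin{lemma}\label{survey}
The expected number of draws in a survey is at most $Ca(\ga^2+(1+t)^2/\ga^2)$, where $C$ is absolute. Its error $\Delta=\sup_{x\le b}|\wh\La(x)-\La(x)|$ satisfies
\[
\E[e^{2a\Delta/\ga}]\le16e^a,\qquad\text{and hence}\qquad\Pr\{\Delta>y\ga\}\le16e^{a(1-2y)} .
\]
The ratios $\wh S/S$ and $\wh G/G$ lie in $[e^{-\Delta},e^\Delta]$.
\end{lemma}

\begin{proof}
By Lemma \ref{sweep}, $\E[\wh t\,]=1+2t$. So the expected number of draws is at most
\[
(1+t)\big(10a+2a/\ga+4a(1+2t)/\ga^2\big).
\]
The first assertion follows from $2/\ga\le1+\ga^{-2}$ and $2(1+t)\le\ga^2+(1+t)^2/\ga^2$.

Put $\theta=2a/\ga$, so that $\theta\le n_1$ and $\theta^2/n_1\le a/\wh t$. Given $n_1$, the process $\wh\La-\La$ is a martingale. Since $e^x-1-x\le x^2$ for $|x|\le1$, the conditional mean of $\exp(\pm\theta(\wh\La(b)-t))$ is at most $\exp(\theta^2t/n_1)$. Apply Doob's $L^2$ inequality to the two submartingales $\exp(\pm\frac\theta2(\wh\La-\La))$. This gives $\E[e^{\theta\Delta}]\le8\,\E[e^{at/\wh t}\,]$.

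Now $\wh t\ge1$, and the Chernoff bound for a Poisson variable gives
\[
\Pr\{\wh t<t\}\le\Pr\{N_0<n_0t/2\}\le e^{-n_0t/8}\le e^{-at}.
\]
Thus $\E[e^{\theta\Delta}]\le8(e^a+1)\le16e^a$. The last assertion holds because $\La$ is continuous.
\end{proof}

The lower bounds use changes of hazard. Let $\lambda$ be a measurable function bounded away from $0$ and $\infty$. Let $F^\lambda$ be the continuous distribution with cumulative hazard $\int_{-\infty}^x\lambda\,d\La$. A draw at level $u$ under $F^\lambda$ has density
\begin{equation}\label{lr}
\lambda(x)\exp\left(-\int_u^x(\lambda-1)\,d\La\right)
\end{equation}
with respect to the same draw under $F$.

By the \emph{history} of a scheme we mean its auxiliary randomness and all its draws. For two distributions $F$ and $F'$, let $\mathrm{KL}(F,F')$ be the Kullback--Leibler divergence of the law of the history under $F$ from its law under $F'$. By the chain rule, this is the expected sum, under $F$, of the divergences of the individual draws.

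\begin{lemma}\label{change}
Consider an $(\vep,\de)$ scheme.

(i) Suppose that $\mu'=\mu(F')>0$ and that the intervals $[(1-\vep)\mu,(1+\vep)\mu]$ and $[(1-\vep)\mu',(1+\vep)\mu']$ are disjoint. Then $\mathrm{KL}(F,F')\ge\frac13\ln\frac1\de$. This applies whenever $\mu'\ge(1+3\vep)\mu$.

(ii) If $\frac12\le\lambda\le1$, then $\mathrm{KL}(F,F^\lambda)\le\E\big[\sum_{i\le N}(1-\lambda(X_i))^2\big]$. The same bound holds for the history truncated after a fixed number of draws, with the sum truncated accordingly.
\end{lemma}

\begin{proof}
The event $\{|\wh\mu-\mu|\le\vep\mu\}$ has probability at least $1-\de$ under $F$ and at most $\de$ under $F'$. The data processing inequality gives $\mathrm{KL}(F,F')\ge(1-2\de)\ln\frac{1-\de}\de\ge\frac13\ln\frac1\de$. Also $(1-\vep)(1+3\vep)>1+\vep$. This proves (i).

For bounded $g$, we have $\E[\int_u^Xg\,d\La\mid X>u]=\E[g(X)\mid X>u]$. So by (\ref{lr}), a draw at level $u$ has divergence $\E[\lambda(X)-1-\ln\lambda(X)\mid X>u]$. Since $\lambda-1-\ln\lambda\le(1-\lambda)^2$ on $[\frac12,1]$, this proves (ii).
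\end{proof}

\section{Proof of Theorem \ref{T2}}

In this appendix, $C$ depends only on $\de$ and $\ze$. Consider a round of Step 2 which has survey error $\Delta$ and changes the cap from $c$ to $c'$. By Lemma \ref{survey},
\begin{equation}\label{cut}
\eta e^{-3\ga-2\Delta}\le1-\frac{\mu_{c'}}{\mu_c}\le\eta e^{-3\ga+2\Delta}.
\end{equation}

\begin{lemma}\label{bias}
With probability at least $1-3\ze$, the final cap satisfies $\mu-\mu_c\le2\eta\mu$.
\end{lemma}

\begin{proof}
In Step 1, continued indefinitely, the numbers $\La(x_i)$ are the partial sums of independent standard exponential variables. So $2^iS(x_i)$ and $2^{-i}S(x_i)^{-1/2}$ are nonnegative martingales with mean $1$. By the maximal inequality, with probability at least $1-2\ze$,
\[
\ze^24^{-i}\le S(x_i)\le2^{-i}/\ze\qquad\text{for all }i.
\]
On this event, the first cap $c=L(x_I)$ satisfies
\[
\mu-\mu_c\le S(x_I)\le\ze^3\vep\max_{j\le I}4^{-j}L(x_j)\le\eta\max_{j\le I}S(x_j)L(x_j)\le\eta\mu .
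\]
By Lemma \ref{survey}, the probability that $\Delta>\ga$ in some round of Step 2 is at most $\frac\ze4\sum_k(1+|k-k_0|)^{-2}\le\ze$. If this does not happen, (\ref{cut}) shows that round $k$ lowers $\mu_c$ by at most $\eta e^{-2^k}\mu$. Finally, $\sum_ke^{-2^k}<1$.
\end{proof}

Put $\ell_k=\ln(2+|k-k_0|)$, $\vartheta_k=4^{-k}t_k^2$, $D_\vep=D+\ln\frac1\vep$ and
\[
\Psi=D_\vep\ln(3+k_0+\ln D_\vep)+\sum_{k\in\cK}\ell_k\vartheta_k .
\]

\begin{lemma}\label{cost}
The expected number of draws in Steps 1 and 2 is at most $C\Psi$. The final cap satisfies $\E[(1+\tau(c))^2]\le C\Psi$.
\end{lemma}

\begin{proof}
Let $J$ be the first index with $S(x_J)\le\mu/2$. Then $J-1$ is Poisson with mean $\ln(2/\mu)$. Since $\mu\le L(x)+S(x)$ for all $x$, we have $L(x_J)\ge\mu/2$. Therefore
\[
I\le2J+1+\log_2\frac2{\ze^4\vep\mu},\qquad\E[I^4]\le CD_\vep^4 .
\]
Put $U=1+\sup_i\La(x_i)/i$. The bound $\Pr\{\La(x_i)>iy\}\le(2e^{-y/2})^i$ shows that $\E[U^4]\le C$. Since $K\le1+\ln I$ and $\ln I\le\ln D_\vep+I/D_\vep$,
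\[
\ln(2+k_0+K)\le\ln(3+k_0+\ln D_\vep)+I/D_\vep .
\]
So the Cauchy--Schwarz inequality yields
\begin{equation}\label{first}
\E\big[IU^2\ln(2+k_0+K)\big]\le CD_\vep\ln(3+k_0+\ln D_\vep).
\end{equation}

Let $\tau_k$ be the depth of the cap after round $k$, and let $\tau_{K+1}\le\La(x_I)$ be its depth after Step 1. By Lemma \ref{survey}, the conditional expected cost of round $k$ is at most $C\ell_k(4^k+4^{-k}(1+\tau_{k+1})^2)$. We have $I\le4^K<4I$, $1+\tau_{K+1}\le IU$ and $\ln2\le\ell_k\le C\ell_{k+1}$. In view of (\ref{first}), both assertions will follow from
\begin{equation}\label{second}
\E\left[\sum_{k=0}^K\ell_k4^{-k}\tau_k^2\right]\le C\Psi .
\end{equation}

Whatever has happened before round $k$, (\ref{cut}) gives
\[
\frac{\E[(Z-c')_+]}\mu=1-\frac{\mu_{c'}}\mu\ge1-\frac{\mu_{c'}}{\mu_c}\ge\ze\vep e^{-3\cdot2^k-2\Delta},
\]
where the expectation is over $Z$ alone. Let $j_0$ be the least integer with $2^{j_0}\ge5+\ln\frac1\ze$. If $\Delta\le2^{k+j}$ for some $j\ge0$, it follows that $c'\le y_{k+j+j_0}$, and so $\tau_k\le t_{k+j+j_0}$. By Lemma \ref{survey}, the least such integer equals $j$ with conditional probability at most $16e^{1-2^j}$. Hence, given everything before round $k$, the conditional mean of $4^{-k}\tau_k^2$ is at most
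\[
C\sum_{j\ge0}4^je^{-2^j}\vartheta_{k+j+j_0}.
\]
If $k+j+j_0\notin\cK$, then $\vartheta_{k+j+j_0}<256$. These terms contribute at most $C\,\E[(K+1)\ln(2+k_0+K)]$ to (\ref{second}), which is covered by (\ref{first}). For the other terms, use $\ell_k\le C(1+j)\ell_{k+j+j_0}$ and sum over all $k\ge0$. They contribute at most $C\sum_{i\in\cK}\ell_i\vartheta_i$. This proves (\ref{second}).
\end{proof}

We now condition on Steps 1 and 2. Write $t=\tau(c)$ and $O=F/S$, so that $dO=d\La/S=dF/S^2$. Let $\Delta$ be the error of the survey in Step 3, and put
\[
\Delta'=\sup_x\frac{|\wt F(x)-F(x)|}{F(x)+\eta}.
\]
The variables $\Delta$ and $\Delta'$ are independent.

\begin{lemma}\label{pilot}
Each of $\Delta$ and $\Delta'$ exceeds $\ze$ with probability at most $\ze$. Also $\E[\Delta']\le\ze$, and $\E[e^{j\Delta}]\le e^{j\ze}$ for $0\le j\le8$. On $[-\infty,b)$,
\begin{equation}\label{compare}
e^{-2\Delta}B\le\wh B\le e^{2\Delta}B,\qquad(1-\Delta')e^{-\Delta}O\le\wh O\le(1+\Delta')e^\Delta\big((1+\eta)O+\eta\big).
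\end{equation}
\end{lemma}

\begin{proof}
In Step 3 we have $e^a=16/\ze$. So Lemma \ref{survey} gives $\Pr\{\Delta>\ze\}\le\ze$ and $\E[e^{2a\Delta/\ze}]\le e^{2a}$. The bound on $\E[e^{j\Delta}]$ follows by Jensen's inequality.

The process $\wt F-F$ is a martingale with variance $F/M$. Apply Doob's inequality on each of the sets $\{2^j\eta\le F+\eta<2^{j+1}\eta\}$. This gives
\[
\E[\Delta'^2]\le\sum_{j\ge0}\frac{4\cdot2^{j+1}\eta}{M4^j\eta^2}=\frac{16}{M\eta}=\ze^3,
\]
which implies both assertions about $\Delta'$. The inequalities (\ref{compare}) follow from Lemma \ref{survey} and the identity $(F+\eta)/S=(1+\eta)O+\eta$.
\end{proof}

With these lemmas we can prove Theorem \ref{T2}.

\paragraph{Coverage probability.} Suppose that $\Delta\le\ze$ and $\Delta'\le\ze$. We check the hypotheses of Lemma \ref{estimator} for the profile (\ref{profile}). The function $\wh B^2/m$ is nonincreasing. So (\ref{compare}), the half-line comparison and (\ref{design}) give
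\[
\int_{-\infty}^b\frac{B^2}n\,d\La\le e^{5\ze}\int_{-\infty}^b\frac{\wh B^2}m\,dO\le\frac{e^{6\ze}}{1-\ze}\int\frac{\wh B^2}m\,d\wh O\le\frac{e^{8\ze}\vep^2}{z_*^2}.
\]
The second term of (\ref{profile}) gives $B/n\le e^{2\ze}\eta$. The third gives $\int_{-\infty}^b d\La/n\le\ze$, because $1+\wh\La(b)\ge t$. Thus Lemma \ref{estimator} applies with $s=e^{4\ze}\vep/z_*\le\vep$ and $\beta=e^{2\ze}\eta$.

Recall that $\ze=\xi^3$ and $\xi\le\frac1{16}$. We obtain $\Pr\{|R|>\xi\vep\}\le\ze/\xi^2=\xi$ and
\[
\Pr\{|T|>(1-\xi-2\ze)\vep\}\le2\Phi(-(1-2\xi)z_*)+2\xi^2 .
\]
If neither event occurs and the conclusion of Lemma \ref{bias} holds, then
\[
|\wh\mu-\mu|\le\mu_c|T+R|+2\ze\vep\mu\le\vep\mu .
\]
By (\ref{zstar}), the total probability of failure is at most $5\ze+\xi+2\xi^2+(\de-2\xi)\le\de$.

\paragraph{Sample size.} We now make no assumption on $\Delta$ and $\Delta'$. Consider the positive nondecreasing function
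\[
m_0(x)=\frac{z_*^2}{\vep^2}\left(\frac{\sqrt v}\mu\,w(S(x))+\vep\right),\qquad\text{for which}\qquad\int m_0\,dF=z_*^2\left(\frac v{\vep^2}+\frac1\vep\right).
\]
By (\ref{BA}) and Lemma \ref{major}(i),
\[
\int_{-\infty}^b\frac{B^2}{m_0}\,dO\le\frac1{\mu^2}\int\frac{r(S)^2}{m_0}\,dF\le\frac{\vep^2}{z_*^2}.
\]
This also holds when $Z$ is constant, since then $r=0$ almost everywhere. Moreover, $\eta/m_0(-\infty)\le\ze\vep^2/z_*^2$. So (\ref{compare}) and the half-line comparison give
\[
\int\frac{\wh B^2}{m_0}\,d\wh O\le\kappa\,\frac{\vep^2}{z_*^2},\qquad\text{where}\quad\kappa=(1+2\ze)(1+\Delta')e^{5\Delta}.
\]
Hence $\kappa m_0$ is feasible in (\ref{design}). Since $m$ is constant on $[b,\infty)$, two comparisons on right half-lines yield
\[
\int m\,dF\le e^\Delta\int m\,d\wh F\le\kappa e^\Delta\int m_0\,d\wh F\le\kappa e^{2\Delta}\int m_0\,dF .
\]

By (\ref{BA}), $B(x)\le S(x)\,\E[Z\mid X>x]/\mu$. Therefore the profile (\ref{profile}) is at most $\overline mS$, where
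\[
\overline m(x)=e^\Delta m(x)+\frac{e^{2\Delta}}{\eta\mu}\,\E[Z\mid X>x]+\frac{3+(1+t+\Delta)/\ze}{S(\min\{x,b\})}
\]
is nondecreasing. By the Cauchy--Schwarz inequality and Lemma \ref{major}(i),
\[
\int\E[Z\mid X>x]\,dF(x)=\mu+\int_0^1r\le\mu(1+\sqrt v).
\]
Also $\sqrt v/\eta\le\ze v/\vep^2+\ze^{-3}$, and $\int dF(x)/S(\min\{x,b\})=1+t$. By Lemmas \ref{sweep} and \ref{pilot}, the expected cost of Step 4 is therefore at most
\[
(1+\ze)\Big[(1+2\ze)(1+\ze)e^{8\ze}z_*^2+\ze e^{2\ze}\Big]\frac v{\vep^2}+C\Big(\frac1\vep+(1+t)^2\Big).
\]
Since $\ze\le16^{-3}$ and $z_*>1$, the coefficient of $v/\vep^2$ is at most $(1+14\ze)z_*^2$. Step 3 has expected cost at most $C(1/\vep+(1+t)^2)$. Removing the conditioning and using Lemma \ref{cost}, we obtain for every $k_0$
\begin{equation}\label{total}
\E[N]\le(1+14\ze)\frac{z_*^2v}{\vep^2}+C\Big(\frac1\vep+\Psi\Big).
\end{equation}
In particular, the scheme stops almost surely.

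By (\ref{tk}),
\begin{equation}\label{inK}
2^k\le D_\vep\quad\text{and}\quad t_k\le2D_\vep\qquad\text{for all }k\in\cK .
\end{equation}
For $k_0=0$, this gives $\Psi\le C\min\{D_\vep^2,\ (D_\vep+\Theta)\ln\ln D_\vep\}$. If $\vep\le\mu$, then $D_\vep^2\le C/\vep$. If $\vep>\mu$, then $D_\vep\le2D$. In both cases (\ref{total}) implies the bound of Theorem \ref{T2}. \qed

\section{Proof of Theorem \ref{T3}}

Write $\psi(x)=2\Phi(x)-1$.

\begin{lemma}\label{posterior}
Let $a,J>0$ and $\kappa\ge1$. If $f>0$ and $(\ln f)''\ge-J$ on $[-\kappa a,\kappa a]$, then
\[
\int_{-a}^af\le\frac{\psi(a\sqrt J)}{\psi(\kappa a\sqrt J)}\int_{-\kappa a}^{\kappa a}f .
\]
\end{lemma}

\begin{proof}
The function $(f(y)+f(-y))e^{Jy^2/2}$ is even and is a sum of two log-convex functions. So it is nondecreasing on $[0,\kappa a]$. Multiplying the measure $e^{-Jy^2/2}dy$ on $[0,\kappa a]$ by a nondecreasing function cannot increase the proportion of its mass which lies in $[0,a]$.
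\end{proof}

We turn to the theorem. Write $h$ also for the function $h(S(x))$, and let $\bar h$ be its supremum. Define $F_\theta=F^\lambda$ with $\lambda=e^{-\theta h}$. By (\ref{lr}) and Scheff\'e's lemma, $F_\theta\to F$ in total variation as $\theta\to0$. We have
\[
\mu(F_\theta)=\int_0^1\exp\left(-\int_{-\infty}^{b_y}e^{-\theta h}\,d\La\right)dy .
\]
The derivative of the integrand in $\theta$ is bounded by $\bar h$. So $\mu(F_\theta)$ is continuously differentiable. By (\ref{fubini}) and Lemma \ref{major}(i), its logarithmic derivative at $0$ is $\sqrt v$.

It follows that the set of $\theta\in[-\theta_\vep,\theta_\vep]$ with $|\wh\mu-\mu(F_\theta)|\le\vep\mu(F_\theta)$ lies in an interval $[\wh\theta-a,\wh\theta+a]$. Here $\wh\theta$ is a function of $\wh\mu$, and $a=(1+o(1))\vep/\sqrt v$ is deterministic.

Give $\theta$ the uniform prior on $[-\theta_\vep,\theta_\vep]$, and let $\overline\E$ denote expectation under the resulting joint law. The posterior density $f$ is proportional to the product of the factors (\ref{lr}). Thus $(\ln f)''\ge-J$, where
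\[
J=e^{\theta_\vep\bar h}\sum_{i\le N}\int_{u_i}^{X_i}h^2\,d\La .
\]
Put $\beta=e^{-\theta_\vep\bar h}$. Under $F_\theta$, given the past, the $i$th integral has mean at most
\[
\int_{u_i}^\infty h^2e^{-\beta(\La-\La(u_i))}\,d\La\le1+\bar h^2\left(\frac1\beta-1\right),
\]
by Lemma \ref{major}(i). Hence $\overline\E[J]\le(1+o(1))\overline\E[N]$.

Fix $\alpha>0$ and $\kappa\ge1$. If $|\wh\theta|\le\theta_\vep-\kappa a$, apply Lemma \ref{posterior} around $\wh\theta$, with $J+\alpha/a^2$ in place of $J$. Otherwise, a correct answer requires $\theta$ to lie within $(\kappa+1)a$ of an endpoint of the prior interval. Since $x\mapsto\psi(\sqrt x)$ is concave, we obtain
\[
1-\de\le\frac{\psi\Big(\sqrt{a^2\overline\E[J]+\alpha}\Big)}{\psi(\kappa\sqrt\alpha)}+\frac{(\kappa+1)a}{\theta_\vep}.
\]
Let $\vep\to0$, then $\kappa\to\infty$, and then $\alpha\to0$. Since $\psi(z)=1-\de$, we get $\liminf a^2\overline\E[N]\ge z^2$. This is the stated lower bound.

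For the matching upper bound, let $\ze\to0$ so slowly that the constant $C$ of Theorem \ref{T2} is $o(1/\vep)$. It then suffices to show that $\limsup_{\theta\to0}v(F_\theta)\le v(F)$. Let $m(x)=w(S(x))$, with $w$ and $S$ defined from $F$. Lemma \ref{major}(iii), applied to $F_\theta$, gives
\[
\mu(F_\theta)^2v(F_\theta)\le\int m\,dF_\theta\int\frac{\big(\E[Z-L(x)\mid X>x,\,F_\theta]\big)^2}{m(x)}\,dF_\theta(x).
\]
The function $m$ is bounded away from $0$ and $\infty$, and $F_\theta\to F$ in total variation. So the right-hand side tends to $\int w\int r^2/w=\mu^2v(F)$. \qed

\section{Proof of Theorem \ref{T4}}

Put $\ell=\ln\frac1\de$. We bound $\E[N]$ below by a constant multiple of each of the four terms.

\paragraph{The term $\ell/\vep$.} Let $F'=(1-3\vep)F+3\vep F_1$, where $F_1$ is a translate of $F$ far to the left. Then $\mu(F')$ is arbitrarily close to $(1-3\vep)\mu$, so Lemma \ref{change}(i) applies. Since $1-F'\le S$, a draw at any level under $F$ has density at most $1/(1-3\vep)$ with respect to the same draw under $F'$. Its divergence is therefore at most $-\ln(1-3\vep)\le6\vep$. Thus $\E[N]\ge\ell/(18\vep)$.

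\paragraph{The term $\ell v/\vep^2$.} If $v\le144\vep$, the preceding bound suffices. So suppose that $v>144\vep$. Let $\kappa=\max\{2,4/\sqrt v\}$ and $g=h\,1\{h\le\kappa\}$. By Lemma \ref{major}(ii), $h(s)>\kappa$ implies $s>\frac12$, and hence $r(s)\le2\mu$. Therefore
\[
\int_0^1rg\ge\mu\sqrt v-\frac{2\mu}\kappa\int_0^1h^2\ge\frac{\mu\sqrt v}2 .
\]
Take $\beta=6\vep/\sqrt v$ and $\lambda=1-\beta g(S)$. The assumption on $v$ gives $\beta\kappa\le\frac12$, so $\frac12\le\lambda\le1$. By $e^x\ge1+x$ and (\ref{fubini}),
\[
\mu(F^\lambda)\ge\mu+\beta\int_0^1rg\ge(1+3\vep)\mu .
\]
Lemmas \ref{change} and \ref{major}(i) give $\beta^2\E[N]\ge\ell/3$. That is, $\E[N]\ge\ell v/(108\vep^2)$.

\paragraph{The term $\ell\Theta$.} For $k\in\cK$, let $\lambda=1-2^{k+3}/t_k$ on the set $\{t_k/2<\La\le t_k\}$, and let $\lambda=1$ elsewhere. Then $\frac12\le\lambda\le1$. This change does not lower $G(y)$ for any $y$, and it multiplies $G(y)$ by $\exp(2^{k+2})$ for all $y\ge y_k$. So
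\[
\mu(F^\lambda)-\mu\ge\big(e^{2^{k+2}}-1\big)\vep e^{-2^k}\mu\ge3\vep\mu .
\]
By Lemma \ref{change}, the expected number of draws with $\La(X_i)\in(t_k/2,t_k]$ is at least $\ell\vartheta_k/192$, where $\vartheta_k=4^{-k}t_k^2$.

Group the indices $k\in\cK$ according to the integer $j$ for which $2^{j-1}<t_k\le2^j$. Within a group, the sum of the $\vartheta_k$ is at most $\frac{16}3$ times the term with the least index. The interval belonging to that index lies in $(2^{j-2},2^j]$, and no number lies in more than two intervals of this form. Summing over the groups gives $\E[N]\ge\ell\Theta/2048$.

\paragraph{The term $D$.} In view of the first bound, it suffices to show that $\E[N]\ge\frac12\ln\frac1{2\mu}$ for $\mu<\frac12$. Choose $u$ with $S(u)=2\mu$. Obtain $F'$ from $F$ by translating the mass above $u$ so far to the right that $\mu(F')\ge\frac74\mu\ge(1+3\vep)\mu$.

On the event that no draw exceeds $u$, all levels used are at most $u$. So the laws of the history under $F$ and $F'$ agree on this event. No output is correct for both distributions, so the event has probability at most $2\de\le\frac12$.

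On the other hand, the restriction on levels implies
\[
\max_{i\le N}\La(X_i)\le\sum_{i\le N}\big(\La(X_i)-\La(u_i)\big).
\]
Each summand has conditional mean $1$. Hence $\E[N]\ge\frac12\La(u)=\frac12\ln\frac1{2\mu}$. \qed

\section{Proof of Theorem \ref{T5}}

Part (i) follows at once from Theorems \ref{T2} and \ref{T4}. In the proof of (ii), constants may depend on $\vep$ and $\de$.

Since $L$ is continuous and strictly increasing, we may specify $F$ through the law of $Z$. For large $d$ and $-1\le g\le d^{1/4}$, let $F_g$ be given by
\[
\Pr\{Z>e^{-d}(1+y)\}=e^{-(d+g)y},\qquad0\le y\le1,
\]
with the remaining mass $e^{-d-g}$ spread uniformly over $(\frac12,1)$. Then $\mu(F_g)\ge e^{-d}$ and
\begin{equation}\label{mug}
e^d\mu(F_g)=1+\tfrac34e^{-g}+O(1/d).
\end{equation}
In particular, $D$ and $D_\vep$ are both $d+O(1)$. Let $\mathcal G$ be the set of powers of $2$ in $[4,d^{1/4}]$.

\begin{lemma}\label{tailored}
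$N^*(F_g)\le Cd^2/g^2$ for all $g\in\mathcal G$.
\end{lemma}

\begin{proof}
Use our scheme with $\ze=(\de/4)^3$ and $k_0=\log_2g$, and apply (\ref{total}). Under $F_g$, we have $H\le1+(d+g)e^{-g}\le3d/g$. So $v\le Cd^2/g^2$ by Theorem \ref{T6}. The first term of $\Psi$ is $O(d\ln\ln d)$, whereas $d^2/g^2\ge d^{3/2}$.

It remains to bound the sum in $\Psi$. Suppose first that $s=2^k+\ln\frac2\vep$ is at most $g$. The value $y$ with depth $s$ satisfies
\[
\E[(Z-y)_+]\le e^{-d-s}+e^{-d-g}\le\vep e^{-2^k}\mu(F_g).
\]
So $t_k\le s$ and $\vartheta_k\le C$. These indices contribute $O(\ln d\,\ln\ln d)$. Every other $k\in\cK$ satisfies $k\ge k_0-C$, and $\vartheta_k\le C4^{-k}d^2$ by (\ref{inK}). These indices contribute at most
\[
Cd^2\sum_{k\ge k_0-C}4^{-k}\ln(2+|k-k_0|)\le Cd^2/g^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{farrell}
For all sufficiently large $d$, every $(\vep,\de)$ scheme satisfies $\E[N\mid F_g]\ge\frac19(d^2/g^2)\ln\ln d$ for some $g\in\mathcal G$.
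\end{lemma}

\begin{proof}
Suppose that $\E[N\mid F_g]\le\rho d^2/g^2$ for all $g\in\mathcal G$, where $\rho\ge1$. By (\ref{mug}), the event $\mathcal A=\{\wh\mu<2e^{-d}\}$ has probability at least $\frac34$ under each such $F_g$. It has probability at most $\frac14$ under $F_{-1}$.

The distribution $F_{-1}$ is obtained from $F_g$ by a change of hazard $\lambda$ which takes the values $\frac{d-1}{d+g}$ and $1$. Thus $(1-\lambda)^2\le2g^2/d^2$. By Lemma \ref{change}(ii), the history truncated after $\lfloor d^2/(64g^2)\rfloor$ draws has divergence at most $\frac1{32}$. Pinsker's inequality gives
\[
\Pr\{\mathcal A,\ N\le d^2/(64g^2)\mid F_g\}\le\tfrac14+\tfrac18 .
\]
By Markov's inequality, $\Pr\{N>8\rho d^2/g^2\mid F_g\}\le\frac18$. So the event
\[
\mathcal E_g=\left\{\frac{d^2}{64g^2}<N\le\frac{8\rho d^2}{g^2}\right\}
\]
has probability at least $\frac14$ under $F_g$. By Lemma \ref{change}(ii) and the data processing inequality,
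\[
2\rho\ge\mathrm{KL}(F_g,F_{-1})\ge\frac14\ln\frac1{\Pr\{\mathcal E_g\mid F_{-1}\}}-\ln2 .
\]
Hence $\Pr\{\mathcal E_g\mid F_{-1}\}\ge e^{-8\rho}/16$.

The events $\mathcal E_g$ and $\mathcal E_{g'}$ are disjoint when $(g'/g)^2\ge512\rho$. So at least $c_0\ln d/\ln(512\rho)$ of them are pairwise disjoint. Their probabilities under $F_{-1}$ sum to at most $1$, which gives $c_0\ln d\le16e^{8\rho}\ln(512\rho)$. For large $d$, this fails when $\rho=\frac19\ln\ln d$.
\end{proof}

Part (ii) follows from Lemmas \ref{tailored} and \ref{farrell} by letting $d\to\infty$. \qed

\section{Proof of Theorem \ref{T1}}

By Theorem \ref{T6}, $v=v_{\rm B}(p)$. Choose $\ze$ so small that $(1+14\ze)z_*^2\le(1+\rho)z^2$. Part (i) then follows from Theorems \ref{T2} and \ref{T3}. The lower bound in (ii) is contained in Theorem \ref{T4}. The upper bound in (ii) follows from (\ref{median}), because $D^2\le16\max\{1,v_{\rm B}(p)\}$. \qed

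\end{document}
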